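# Parameter Expansion With Improper and Changing Priors: When the Haar Measure Remains Optimal

Claude

*Autonomous unpublished manuscript*

When the expansion parameter of a parameter-expanded data augmentation (PX-DA) algorithm ranges over a group, the Haar measure is known to be at least as good as any fixed proper prior. This article extends the comparison in two directions. First, we allow an improper prior, which may depend on the parameter of interest. Suppose that the starting law is absolutely continuous, that the prior mass within reach of the chain grows subexponentially, and that the sampler is consistent. We show that its asymptotic variance for every bounded function, and its long-run maximal autocorrelation at every lag, are at least those of the Haar algorithm. For every exponential rate of growth there is a model in which both conclusions fail. Second, we allow a different proper prior at each iteration, with a stationary start. We give a lower bound on the variance of additive estimators that holds for every run length and is attained by the Haar algorithm. Changing priors can beat the Haar convergence rate $\lambda$, but they cannot produce an independent draw in fewer than $(1+\lambda)/(1-\lambda)$ iterations. This bound is asymptotically sharp in a Gaussian model.

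KEY WORDS: Asymptotic variance; Data augmentation; Haar measure; Improper prior; Inhomogeneous Markov chain; Maximal correlation; Reparameterization; Volume growth.

## 1. INTRODUCTION

The data augmentation (DA) algorithm of Tanner and Wong (1987) alternates between a draw of missing data and a draw of the parameter $\theta$. Liu and Wu (1999) and Meng and van Dyk (1999) found that it can be accelerated by adding a parameter $\alpha$ that the observed data do not identify. The user must then choose a prior for $\alpha$. For the case in which $\alpha$ indexes a group of transformations, Liu and Wu (1999, thm. 5) proved that the Haar measure gives a convergence rate at least as good as that of any proper prior $p(\alpha|\theta)$. For proper priors free of $\theta$, Hobert and Marchev (2008) extended the comparison to asymptotic variances and to nonunimodular groups. Khare and Hobert (2011) refined the comparison with the DA algorithm to individual eigenvalues in the trace-class case. Roy, Khare, and Hobert (2024) survey this work.

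In these results the competing prior is proper and is the same at every iteration. Liu and Wu (1999, remark 9) noted that their theorem reaches improper priors only through a limiting procedure. An improper prior can also be used directly, by carrying $\alpha$ from one iteration to the next. Meng and van Dyk (1999) and Hobert (2001) studied such samplers in cases where the draws of $\theta$ form a Markov chain. In general these draws are not Markov and the joint chain has no stationary distribution, so the usual comparison of reversible operators is unavailable. That comparison also fails to apply when the prior changes, because a product of reversible kernels need not be reversible.

In this article we treat both cases. Theorem 1 shows that, under a subexponential growth condition and from an absolutely continuous start, no consistent sampler with an improper prior improves on the Haar algorithm. The criteria are the asymptotic variance of a bounded function and the long-run maximal autocorrelation. No spectral gap or recurrence is assumed. Theorem 2 covers arbitrary sequences of proper priors, started in stationarity, and identifies the smallest possible variance of an additive estimator after $n$ iterations. Its case $n=1$ contains the theorem of Liu and Wu.

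Section 2 shows by example that some restriction on improper priors is necessary. Section 3 defines the algorithms. Section 4 proves optimality against improper priors. Section 5 treats changing priors and shows how far they can reduce autocorrelations. Section 6 checks the growth condition for probit regression, and Section 7 discusses related work.

## 2. A SIMPLE EXAMPLE

Fix $\epsilon>0$ and $0<\rho<1$, and define $c$ by $\tanh(\epsilon c)=\rho$. Let the missing data be $z=(\beta,r)$, where $\theta,r\in\{-1,1\}$, and let the posterior distribution be given by

$$f(\theta,r)=\frac{1+\rho\theta r}{4}=\frac{e^{\epsilon c\theta r}}{4\cosh(\epsilon c)},\qquad \beta=U-c\theta r.$$

Here $U$ is uniform on $(-2c,2c)$ and independent of $(\theta,r)$. The expansion parameter translates $\beta$, so the missing data of the expanded model are $w=(\omega,r)$ with $\omega=\beta-\alpha$.

Under the Haar prior $d\alpha$, the algorithm moves by $\theta\to r\to\theta'$. Its rate is $\rho^2$, and the average of the draws of $\theta$ has asymptotic variance $(1+\rho^2)/(1-\rho^2)$.

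Now use the prior $e^{\epsilon\alpha}d\alpha$. The probability of $\theta$ given $w$ is proportional to

$$f(\theta,r)\int f(\omega+\alpha\,|\,\theta,r)\,e^{\epsilon\alpha}d\alpha=f(\theta,r)\,e^{-\epsilon c\theta r}\,e^{-\epsilon\omega}E(e^{\epsilon U}),$$

which does not depend on $\theta$. The sampler therefore returns independent draws from the exact posterior of $\theta$. Its rate is 0 and its asymptotic variance is 1.

Thus a valid algorithm with an improper prior can beat the Haar algorithm by an arbitrarily large factor. In this example $\beta$ is bounded, and the prior mass of $[-R,R]$ is of order $e^{\epsilon R}$. We will see that with bounded $\beta$, mass $e^{o(R)}$ never permits such a gain.

## 3. THE ALGORITHMS

### 3.1 The Haar Algorithm

We suppress the observed data and write $f$ for the posterior distribution of $(\theta,z)$, which is assumed proper. All spaces are standard Borel. The following condition is in force throughout.

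**Condition (a).** The missing data are $z=(\beta,r)$, where the position $\beta$ lies in a second countable locally compact group $\mathcal A$ and $r$ labels the orbit. The group acts by $\alpha z=(\alpha\beta,r)$.

This is the structure supplied by Conditions (a) and (c) of Liu and Wu (1999), without smoothness or unimodularity. They showed (thm. 4 and remark 5) that the PX-DA algorithm with the Haar prior draws $r$ from $f(r|\theta)$ and then $\theta$ from $f(\theta|r)$. We take this as the definition of the *Haar algorithm*.

Let $L_0^2$ be the Hilbert space of functions of $\theta$ with mean 0 and finite variance under $f$. The transition operator of the Haar algorithm is $Kh=E_f\{E_f(h|r)|\theta\}$. It satisfies $0\le K\le I$ on $L_0^2$, and the convergence rate is $\lambda=\|K\|$ (Liu, Wong, and Kong 1994). If $e_h$ is the spectral measure of $K$ at $h$, then the asymptotic variance in stationarity is

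$$v(h)=\int\frac{1+x}{1-x}\,e_h(dx)\in[0,\infty].$$

We put $\tau=(1+\lambda)/(1-\lambda)$ and, for $n\ge1$,

$$D_n=(I+K)+n(I-K),\qquad b_n(h)=\langle h,(I+K)D_n^{-1}h\rangle .$$

The inverse exists because $D_n\ge2I$. By monotone convergence, $nb_n(h)\uparrow v(h)$. Both optimality proofs use the following test functions.

**Lemma 1.** For $k\in L_0^2$, let $\tilde k=E_f(k|r)$, $g=k+\tilde k$, $\bar g=(I+K)k$, and $J(k)=\langle k,(I-K^2)k\rangle$. Let $h\in L_0^2$.

(i) $E_f(g|\theta)=\bar g$, and $E_f(g-\bar g)^2+E_f(g-2\tilde k)^2=J(k)$.

(ii) If $k=D_n^{-1}h$, then $\langle\bar g,h\rangle=\|\bar g\|^2+nJ(k)=b_n(h)$.

(iii) If $0\le s<\infty$ and $\langle\bar g,h\rangle\le sJ(k)^{1/2}$ for all bounded $k\in L_0^2$, then $s^2\ge v(h)$.

*Proof.* We have $E_f(\tilde k|\theta)=Kk$ and $E_f\tilde k^2=\langle k,Kk\rangle$. Hence the two expectations in (i) are $\langle k,(K-K^2)k\rangle$ and $\langle k,(I-K)k\rangle$. Part (ii) follows from $(I+K)D_n=(I+K)^2+n(I-K^2)$. The hypothesis of (iii) extends by continuity to all $k\in L_0^2$. Taking $k=D_n^{-1}h$ gives $b_n(h)^2\le s^2b_n(h)/n$, so $s^2\ge nb_n(h)$ for every $n$. ∎

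### 3.2 Two Kinds of Competitors

Fix a measurable length function $\ell:\mathcal A\to[0,\infty)$ with $\ell(\alpha\alpha')\le\ell(\alpha)+\ell(\alpha')$ and $\ell(\alpha^{-1})=\ell(\alpha)$. Examples are the Euclidean norm for translations and $|\log\alpha|$ for scalings. For a possibly improper prior $p(d\alpha|\theta)$, let

$$V(R)=1+\sup_\theta p(\{\alpha:\ell(\alpha)\le R\}\,|\,\theta),\qquad \mu(d\theta,dz,d\alpha)=f(d\theta,dz)\,p(d\alpha|\theta),$$

and put $w=\alpha^{-1}z$. We assume that $V(R)<\infty$ for all $R$ and that the image of $\mu$ under $w$ is $\sigma$-finite. The latter says that the complete-data posterior is proper, which is needed to run the following Gibbs sampler.

**Scheme A:**

1. Keep $(\theta,\alpha)$, draw $z\sim f(dz|\theta)$, and set $w=\alpha^{-1}z$.
2. Keep $w$, draw $(\theta,\alpha)$ from $\mu$ given $w$, and set $z=\alpha w$.

For the second competitor, let $p_1,p_2,\ldots$ be proper conditional priors chosen in advance. A point mass at a function of $\theta$ is allowed and amounts to a reparameterization.

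**Scheme B** (iteration $t$):

1. Draw $\alpha\sim p_t(d\alpha|\theta)$ and $z\sim f(dz|\theta)$ independently, and set $w=\alpha^{-1}z$.
2. Draw $\theta$ given $w$ under $f(d\theta,dz)\,p_t(d\alpha|\theta)$.

In both schemes $\theta_t$ and $\alpha_t$ denote the values after $t$ iterations. Note that $r$ is always a function of $w$.

## 4. IMPROPER PRIORS FOR THE EXPANSION PARAMETER

### 4.1 A Growth Condition

Let $X_j$ be the state $(\theta,z,\alpha)$ of Scheme A after $j$ single steps. Throughout this section $X_0$ has a density $u_0$ with respect to $\mu$. The two steps act on functions as the conditional expectations

$$P=E_\mu(\,\cdot\,|\,\theta,\alpha),\qquad Q=E_\mu(\,\cdot\,|\,w),$$

and one iteration acts as $T=PQ$. The densities $u_j$ of the $X_j$ satisfy $u_{2t-1}=Pu_{2t-2}$ and $u_{2t}=Qu_{2t-1}$. Integrals with no measure shown are with respect to $\mu$.

**Condition (b).** There are radii $R_N$ such that $\log V(R_N)=o(N)$ and $\max_{0\le t\le N}\Pr\{\ell(\alpha_t)>R_N\}\to0$.

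This condition can be checked from the prior and the posterior alone.

**Lemma 2.** Condition (b) holds in each of the following cases:

(i) $\ell(\beta)$ is bounded under $f$, and $\log V(R)=o(R)$.

(ii) $E_f\,e^{c\ell(\beta)}<\infty$ for some $c>0$, and $\log V(R)=o(R^{1/2})$.

(iii) $E_f\,\ell(\beta)^s<\infty$ and $V(R)=O(R^d)$ for some $s>d\ge0$.

In each case the complete-data posterior is automatically proper.

*Proof.* Write $\omega=\alpha^{-1}\beta$, so that $|\ell(\alpha)-\ell(\omega)|\le\ell(\beta)$. Then $\mu\{\ell(\omega)\le R\}\le E_fV(R+\ell(\beta))<\infty$, which proves the last claim.

Each step retains $\alpha$ or $\omega$. Thus $\min\{\ell(\alpha),\ell(\omega)\}$ increases at step $j$ by at most $\ell(\beta(X_{j-1}))$, and

$$\ell(\alpha(X_j))\le\ell(\alpha_0)+\sum_{i=0}^j\ell(\beta(X_i)).\tag{1}$$

Restrict $u_0$ to the set $\{u_0\le M,\ \ell(\alpha)\le M\}$. The discarded probability tends to 0 as $M\to\infty$, and all the resulting subprobability densities are at most $M$.

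Let $N\ge M+1$, take $x_N\ge1$, and put $R_N=3Nx_N$. If $\ell(\beta(X_j))\le x_N$ for all $j\le2N$, then (1) gives $\ell(\alpha_t)\le R_N$ for all $t\le N$. Otherwise, at the first $j$ with $\ell(\beta(X_j))>x_N$, (1) gives $\ell(\alpha(X_j))\le3N\ell(\beta(X_j))$. This second alternative therefore has probability at most

$$(2N+1)M\,E_f\{V(3N\ell(\beta));\ \ell(\beta)>x_N\}.\tag{2}$$

In case (i), take $x_N$ to be a large constant, so that (2) vanishes. In case (ii), take $x_N=N$. On the event in (2) we then have $V(3N\ell(\beta))\le V(3\ell(\beta)^2)\le Ce^{c\ell(\beta)/2}$, so (2) is $O(Ne^{-cN/2})$. In case (iii), take $x_N=N^{(d+2)/(s-d)}$, so that (2) is $O(N^{d+1}x_N^{d-s})=O(1/N)$. In every case $\log V(R_N)=o(N)$, and $R_N$ does not depend on $M$. ∎

### 4.2 The Effect of One Step

Let $\delta_t=\int|u_{2t}-u_{2t-1}|$. Condition (b) enters the main proof only through the next lemma. It adapts the entropy method for random walks of subexponential growth (Avez 1974; Benjamini, Duminil-Copin, Kozma, and Yadin 2015).

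**Lemma 3.** Under Condition (b), $\bar\delta_N=N^{-1}\sum_{t=1}^N\delta_t\to0$.

*Proof.* Let $M\ge1$, and let $u_j'$ be the densities obtained from $u_0'=\min(u_0,M)$. Then $u_j'\le\min(u_j,M)$, and $\int(u_j-u_j')=\eta_M$ for all $j$, where $\eta_M\to0$ as $M\to\infty$.

Put $L=1+\log V(R_N)$ and $q=1+1/L\in(1,2]$. Taylor's theorem gives, for $a,b\ge0$,

$$a^q-b^q-qb^{q-1}(a-b)\ge\frac{(a-b)^2(a+b)^{q-2}}{2L},$$

with the right side read as 0 when $a=b=0$. Take $a=u_{j-1}'$ and $b=u_j'$. Because $b$ is a conditional expectation of $a$, we have $\int b^{q-1}(a-b)=0$. Integrating and summing yields

$$\sum_{j\ge1}\int(u_{j-1}'-u_j')^2(u_{j-1}'+u_j')^{q-2}\le2L\int(u_0')^q\le2LM.$$

Let $\Omega_N=\{\ell(\alpha)\le R_N\}$. By Hölder's inequality, $\int_{\Omega_N}(u_{j-1}'+u_j')^{2-q}\le2\mu(\Omega_N)^{1/L}\le2e$. The Cauchy–Schwarz inequality then gives $\sum_j(\int_{\Omega_N}|u_{j-1}'-u_j'|)^2\le4eLM$. Hence

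$$\bar\delta_N\le(4eLM/N)^{1/2}+2\max_{t\le N}\Pr\{\ell(\alpha_t)>R_N\}+2\eta_M.$$

Let $N\to\infty$ and then $M\to\infty$. ∎

### 4.3 Optimality of the Haar Measure

We call Scheme A *consistent* if $N^{-1}\sum_{t=1}^Nh(\theta_t)\to E_fh$ in probability for every bounded measurable $h$.

**Theorem 1.** Suppose that Conditions (a) and (b) hold, and that Scheme A, started from a law absolutely continuous with respect to $\mu$, is consistent. Then for every bounded $h\in L_0^2$,

$$\liminf_{N\to\infty}\frac1N\operatorname{var}\Big\{\sum_{t=1}^Nh(\theta_t)\Big\}\ge v(h).\tag{3}$$

If also $\|h\|=1$, then for every $n\ge1$,

$$\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}E\{h(\theta_t)h(\theta_{t+n})\}\ge\langle h,Kh\rangle^n.\tag{4}$$

In particular, the supremum of the left side of (4) over such $h$ is at least $\lambda^n$, the maximal lag-$n$ autocorrelation of the Haar algorithm.

*Proof.* For bounded $\xi(\theta,r)$, the integral $\int\xi u_{2t-1}$ is the expectation of $E_f(\xi|\theta)$ evaluated at $\theta_{t-1}$. Consistency and Lemma 3 therefore give

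$$\frac1N\sum_{t=1}^N\int\xi u_{2t-1}\to E_f\xi,\qquad\frac1N\sum_{t=1}^N\int\xi u_{2t}\to E_f\xi.\tag{5}$$

We first prove (3). Fix $N$, let $S_N=\sum_{t=1}^Nh(\theta_t)$, and for $1\le t\le N$ define the bounded functions

$$\phi_t=\sum_{i=0}^{N-t}T^ih,\qquad d_{2t-1}=Q\phi_t-T\phi_t,\qquad d_{2t}=\phi_t-Q\phi_t.$$

The conditional expectations of $\sum_{i=t}^Nh(\theta_i)$ given the history up to steps $2t-2$, $2t-1$, and $2t$ are $T\phi_t(X_{2t-2})$, $Q\phi_t(X_{2t-1})$, and $\phi_t(X_{2t})$. Step 1 leaves the value of $T\phi_t$ unchanged, and step 2 leaves that of $Q\phi_t$ unchanged. Thus the $d_j(X_j)$ are the increments of the Doob martingale of $S_N$, and

$$\operatorname{var}(S_N)\ge\sum_{j=1}^{2N}\sigma_j^2,\qquad\sigma_j^2=\int u_jd_j^2.\tag{6}$$

As functions on the state space, they satisfy

$$Pd_{2t-1}=0,\qquad Qd_{2t}=0,\qquad d_{2t-1}+d_{2t}=h-T^{N-t+1}h.\tag{7}$$

The $d_j$ need not be bounded uniformly in $N$, and (6) controls each of them only under its own density. We therefore integrate against the common part $m_t=\min(u_{2t-1},u_{2t})$.

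Take a bounded $k\in L_0^2$, and let $g,\bar g,\tilde k$ be as in Lemma 1. Below, $C$ depends only on $h$ and $k$. For $j=2t-1$ or $2t$, we have $0\le u_j-m_t\le u_j$ and $\int(u_j-m_t)\le\delta_t$, so

$$\Big|\int(u_j-m_t)gd_j\Big|\le C\delta_t^{1/2}\sigma_j.$$

Because $u_{2t-1}\bar g$ is a function of $(\theta,\alpha)$ and $u_{2t}\tilde k$ is a function of $w$, (7) gives $\int u_{2t-1}\bar g\,d_{2t-1}=\int u_{2t}\tilde k\,d_{2t}=0$. Consequently $\int u_jgd_j\le c_j\sigma_j$, where

$$c_{2t-1}^2=\int u_{2t-1}(g-\bar g)^2,\qquad c_{2t}^2=\int u_{2t}(g-2\tilde k)^2.$$

On the other hand, $h-T^{N-t+1}h$ is a function of $(\theta,\alpha)$ bounded by $2\sup|h|$, and

$$\int u_{2t-1}\,g\,(h-T^{N-t+1}h)=E[\bar g(\theta_{t-1})\{h(\theta_{t-1})-h(\theta_N)\}].$$

Multiplying the last identity of (7) by $m_tg$ and integrating, we obtain

$$E[\bar g(\theta_{t-1})\{h(\theta_{t-1})-h(\theta_N)\}]\le C\delta_t+\sum_{j=2t-1}^{2t}(c_j+C\delta_t^{1/2})\sigma_j.\tag{8}$$

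Now average (8) over $t$. By consistency, $N^{-1}\sum_t\bar g(\theta_{t-1})$ tends to 0 in probability, and it is bounded. The contribution of $h(\theta_N)$ therefore vanishes, and the left side tends to $\langle\bar g,h\rangle$. By (5) and Lemma 1(i), $N^{-1}\sum_{j\le2N}c_j^2\to J(k)$. The Cauchy–Schwarz inequality, Lemma 3, and (6) give

$$\langle\bar g,h\rangle\le o(1)+\{J(k)^{1/2}+o(1)\}\{\operatorname{var}(S_N)/N\}^{1/2}.$$

If the lower limit in (3) is a finite number $s^2$, it follows that $\langle\bar g,h\rangle\le sJ(k)^{1/2}$ for every bounded $k$. Lemma 1(iii) proves (3).

To prove (4), let $\nu$ be the probability measure with density $\bar u=N^{-1}\sum_{t=1}^Nu_{2t-1}$. The average in (4) equals $\int hT^nh\,d\nu$. Since $\bar u$ is a function of $(\theta,\alpha)$, the operator $P$ is also the conditional expectation given $(\theta,\alpha)$ under $\nu$. Let $Q_\nu=E_\nu(\,\cdot\,|w)$ and $T_\nu=PQ_\nu$. For bounded $\psi$ and any function $\zeta(w)$ with $|\zeta|\le1$,

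$$\int\zeta\,(Q\psi-Q_\nu\psi)\,d\nu=\int\zeta\psi\,(Q\bar u-\bar u)\le\bar\delta_N\sup|\psi|.$$

Thus $(T-T_\nu)\psi$ has $L^1(\nu)$ norm at most $\bar\delta_N\sup|\psi|$. Because $T_\nu$ is a contraction of $L^1(\nu)$, the identity $T^n-T_\nu^n=\sum_{i=0}^{n-1}T_\nu^i(T-T_\nu)T^{n-1-i}$ shows that

$$\int hT^nh\,d\nu=\int hT_\nu^nh\,d\nu+o(1).$$

On functions of $(\theta,\alpha)$ in $L^2(\nu)$, the operator $T_\nu$ is self-adjoint and nonnegative. Jensen's inequality for its spectral measure gives

$$\int hT_\nu^nh\,d\nu\ge\Big\{\int(Q_\nu h)^2d\nu\Big\}^n\Big\{\int h^2d\nu\Big\}^{1-n}.$$

Finally, $\tilde h=E_f(h|r)$ is a function of $w$, so $\int(Q_\nu h)^2d\nu\ge\int(2h\tilde h-\tilde h^2)\,d\nu$. By (5), the right side tends to $\langle h,Kh\rangle$, and $\int h^2d\nu\to1$. This proves (4). The last assertion follows because bounded functions are dense in $L_0^2$. ∎

### 4.4 Some Remarks

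*Remark 1.* Theorem 1 does not assert that Scheme A is consistent, and one need not decide this in order to use it. Under Condition (b), a prior either fails to estimate some bounded posterior expectation or does no better than the Haar prior for any of them.

*Remark 2.* The example of Section 2 is consistent, has bounded $\beta$, and has $\log V(R)=\epsilon R+O(1)$. It violates both (3) and (4). Hence $o(R)$ in Lemma 2(i) cannot be replaced by $\epsilon R+O(1)$ for any $\epsilon>0$. We do not claim that cases (ii) and (iii) are the best possible.

## 5. PRIORS THAT CHANGE DURING THE RUN

### 5.1 Optimality for Every Run Length

A *proper expansion scheme* consists of a probability measure $\mu$, on any space that carries $(\theta,r)$ with their posterior law, and of statistics $W_1,W_2,\ldots$ on that space. We require that $\theta$ be a function of $W_j$ for odd $j$ and that $r$ be a function of $W_j$ for even $j$. The run starts from $X_0\sim\mu$, draws $X_j$ from $\mu$ given $W_j=W_j(X_{j-1})$, and reports $\theta_t=\theta(X_{2t})$.

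The stationary Haar algorithm is of this form, and so is the stationary Scheme A with a proper prior. To obtain Scheme B with $\theta_0\sim f$, adjoin to $(\theta,z)$ conditionally independent variables $\alpha^{(t)}\sim p_t(\cdot|\theta)$, and take $W_{2t-1}=\theta$ and $W_{2t}=(\alpha^{(t)})^{-1}z$.

**Theorem 2.** Let $n\ge1$, and let $h_0,\ldots,h_n\in L_0^2$ have sum $h$. Every proper expansion scheme satisfies

$$\operatorname{var}\Big\{\sum_{t=0}^nh_t(\theta_t)\Big\}\ge b_n(h).\tag{9}$$

The Haar algorithm attains equality when $h_0=h_n=k$ and $h_t=(I-K)k$ for $0<t<n$, where $k=D_n^{-1}h$.

*Proof.* Take $g$ as in Lemma 1 with this $k$. Let $P_j=E_\mu(\,\cdot\,|W_j)$, and define the mean 0 martingale

$$U_m=g(X_1)+\sum_{j=2}^m(g-P_jg)(X_j),\qquad m\ge1.$$

We claim that $E(U_m|X_m)=g(X_m)$. This is clear for $m=1$. Given the common value $W_m(X_m)=W_m(X_{m-1})$, the state $X_m$ is independent of the past. By induction, therefore, $E(U_{m-1}|X_m)=P_mg(X_m)$, and the claim follows.

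Since $\theta_0=\theta(X_1)$ and $\theta_t=\theta(X_{2t})$, the claim and the martingale property give $E\{U_{2n}h_t(\theta_t)\}=\langle\bar g,h_t\rangle$ for $0\le t\le n$. So the covariance of $U_{2n}$ with the sum in (9) is $\langle\bar g,h\rangle=b_n(h)$.

Next, $E_\mu(g-P_jg)^2$ is at most $E_f(g-\bar g)^2$ for odd $j$ and at most $E_f(g-2\tilde k)^2$ for even $j$. Also, $E_fg^2=\|\bar g\|^2+E_f(g-\bar g)^2$. Hence $EU_{2n}^2\le\|\bar g\|^2+nJ(k)=b_n(h)$, and the Cauchy–Schwarz inequality proves (9).

The stated functions $h_t$ sum to $D_nk=h$, and

$$\sum_{t=0}^nh_t(\theta_t)=\bar g(\theta_0)+\sum_{t=1}^n\{k(\theta_t)-Kk(\theta_{t-1})\}.$$

Under the Haar algorithm these terms are uncorrelated, and their variances add to $\|\bar g\|^2+nJ(k)=b_n(h)$. ∎

**Corollary 1.** Every proper expansion scheme satisfies $\liminf_nn^{-1}\operatorname{var}\{\sum_{t=0}^nh(\theta_t)\}\ge v(h)$ for all $h\in L_0^2$. Moreover, for every $n\ge1$,

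$$\sup_{h\in L_0^2,\ \|h\|=1}E\{h(\theta_0)h(\theta_n)\}\ge\frac{\tau-n}{\tau+n},\tag{10}$$

where the right side is read as 1 if $\lambda=1$.

*Proof.* For the first claim, take $h_t=h/(n+1)$. For the second, take $h_0=h_n=h/2$ and all other $h_t=0$. Then (9) gives $E\{h(\theta_0)h(\theta_n)\}\ge2b_n(h)-1$. By the spectral theorem, $\sup_{\|h\|=1}b_n(h)=\tau/(\tau+n)$. ∎

For $n=1$ the right side of (10) is $\lambda$, which recovers theorem 5 and corollary 3 of Liu and Wu (1999). For general $n$, (10) shows that $\theta_n$ cannot be independent of $\theta_0$ unless $n\ge\tau$.

### 5.2 Rate of Convergence

One might expect the stronger bound $\lambda^n$ in (10). For Scheme B and an eigenfunction, it holds up to a lag of about $(\pi/2)\tau^{1/2}$.

**Theorem 3.** Suppose that $0<\lambda<1$ and that $Kh=\lambda h$ with $\|h\|=1$. If $\lambda\ge\cos\{\pi/(n+1)\}$, then Scheme B with $\theta_0\sim f$ satisfies $E\{h(\theta_0)h(\theta_n)\}\ge\lambda^n$ for every sequence of proper priors.

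*Proof.* Iteration $t$ is a DA algorithm, so its operator $K_t$ is self-adjoint, with $\langle k,K_tk\rangle=\operatorname{var}\{E(k|w)\}\ge\operatorname{var}\{E(k|r)\}$. Thus $K\le K_t\le I$, and

$$0\le I-K_t\le\Gamma,\qquad\text{where }\Gamma x=x-\lambda\langle x,h\rangle h.$$

Put $x_0=h$, $x_t=K_tx_{t-1}$, and $d=x_{t-1}-x_t$. The operator $\Gamma^{-1/2}(I-K_t)\Gamma^{-1/2}$ lies between 0 and $I$, so it dominates its square. This gives $\langle d,\Gamma^{-1}d\rangle\le\langle d,x_{t-1}\rangle$. Writing $x_t=a_th+y_t$ with $y_t\perp h$, we can restate this inequality as

$$\tau(a_{t-1}-a_t)^2+\|y_{t-1}-y_t\|^2\le\|x_{t-1}\|^2-\|x_t\|^2.\tag{11}$$

With $a_t=\lambda^tA_t$ and $y_t=\lambda^tY_t$, expanding and dividing by $\lambda^{2t-1}$ shows that (11) is equivalent to

$$\tau(A_{t-1}-A_t)^2+A_{t-1}^2-A_t^2\le2\langle Y_t,Y_{t-1}\rangle-2\lambda\|Y_t\|^2.\tag{12}$$

Sum (12) over $t\le m$, where $m\le n$, and recall that $A_0=1$ and $Y_0=0$. The adjacency matrix of a path with $m$ vertices has largest eigenvalue $2\cos\{\pi/(m+1)\}\le2\lambda$, so the sum on the right is nonpositive. Hence

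$$A_m^2\ge1+\tau(A_{m-1}-A_m)^2.$$

Since $\tau\ge1$, this excludes $A_m<0$ when $A_{m-1}\ge1$, and it then forces $A_m\ge1$. By induction, $E\{h(\theta_0)h(\theta_n)\}=a_n\ge\lambda^n$. ∎

### 5.3 Sharpness in a Gaussian Model

Fix $0<\lambda<1$. Let $\theta$ and $\beta$ be standard normal vectors in $R^2$ and let $Z$ be a standard normal variable, all independent. Let $h(\theta)$ be the first coordinate of $\theta$, put $r=\lambda^{1/2}h(\theta)+(1-\lambda)^{1/2}Z$, and let $\mathcal A=R^2$ translate $\beta$. The maximal correlation of a bivariate normal pair is its absolute correlation (Lancaster 1957). So the Haar algorithm has rate $\lambda$, and $Kh=\lambda h$.

**Theorem 4.** In this model, consider Scheme B with $\theta_0\sim f$ and with linear reparameterizations $\alpha=G_t\theta$.

(i) If $\lambda<\cos\{\pi/(n+1)\}$, then some choice of matrices $G_t$ gives $E\{h(\theta_0)h(\theta_n)\}<\lambda^n$.

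(ii) For each $\epsilon\in(0,1)$ there is an $n_0$, not depending on $\lambda$, with the following property. For $n\ge n_0$, some choice of the $G_t$ makes the maximal correlation of $\theta_0$ and $\theta_{n+2}$ at most $\max\{0,(\tau-n)/(\tau+n)\}+\epsilon$, and makes them independent if $\tau\le(1-\epsilon)n$.

*Proof.* Identify linear functions of $\theta$ with their coefficient vectors, so that $h=(1,0)'$ and $\Gamma=\operatorname{diag}(1-\lambda,1)$. Under $\alpha=G\theta$ we have $w=(\beta-G\theta,r)$, and the covariance of $\theta$ given $w$ is $B=(\Gamma^{-1}+G'G)^{-1}$. Every $B$ with $0<B\le\Gamma$ arises in this way, and the iteration acts on linear functions as $I-B$.

Suppose that $x=x_{t-1}$ and $x_t=x-d$ satisfy (11) strictly, so that $d'\Gamma^{-1}d<d'x$. For small $\eta>0$, the matrix

$$B=\frac{dd'}{d'x}+\eta\Big(I-\frac{xx'}{x'x}\Big)$$

satisfies $Bx=d$ and $0<B\le\Gamma$, because $dd'\le(d'\Gamma^{-1}d)\Gamma$. Thus every sequence $x_t=(a_t,y_t)'$ that starts at $(1,0)'$ and satisfies (11), or equivalently (12), strictly is produced by some reparameterizations.

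For (i), take $Y_t=\eta\sin\{\pi t/(n+1)\}$. The right side of (12) then has the form $\eta^2\kappa_t$, with

$$\sum_{t=1}^n\kappa_t=2\Big(\cos\frac{\pi}{n+1}-\lambda\Big)\sum_{t=1}^n\sin^2\frac{\pi t}{n+1}>0.$$

Choose numbers $\kappa_t^*<\kappa_t$ with positive sum, and let $A_t=(1-\eta^2\sum_{i\le t}\kappa_i^*)^{1/2}$. The left side of (12) is $\eta^2\kappa_t^*+O(\eta^4)$. So for small $\eta$, (12) is strict and $A_n<1$.

For (ii), we need a smooth function $F$ on $[0,1]$ with $F(0)=0$ and $(F^2)'(s)\le1-2s+\epsilon/2$. Put $H(s)=s(1+\epsilon/4-s)$ and $F=(H+\eta^2)^{1/2}-\eta$, so that

$$(F^2)'=H'\{1-\eta(H+\eta^2)^{-1/2}\}.$$

Where $H'\ge0$, this is at most $H'$. Elsewhere $H\ge\epsilon/8$ and $|H'|\le1$, so it is at most $H'+\eta(8/\epsilon)^{1/2}$. A small $\eta$, depending only on $\epsilon$, therefore suffices. Let $\Lambda=\max|F'|$ and $n>2\Lambda^2/\epsilon$.

Let $\rho$ be the smallest number in $[0,1)$ with $(1+\rho)/(1-\rho)\ge\tau/n+\epsilon$. Define

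$$a_t=1-(1-\rho)t/n,\qquad y_t=(1-\rho)F(t/n).$$

After division by $(1-\rho)^2$, the left side of (11) is at most $(\tau+\Lambda^2)/n^2$, whereas the right side is

$$\int_{(t-1)/n}^{t/n}\Big\{\frac2{1-\rho}-2s-(F^2)'(s)\Big\}ds\ge\frac1n\Big(\frac{1+\rho}{1-\rho}-\frac\epsilon2\Big)\ge\frac\tau{n^2}+\frac\epsilon{2n}.$$

Thus (11) is strict, and $a_n=\rho$.

Add one iteration with $G=0$ at each end. Each of these acts as $\operatorname{diag}(\lambda,0)$. Then $\theta_0$ and $\theta_{n+2}$ are jointly normal with cross-covariance $\operatorname{diag}(\lambda^2\rho,0)$, so their maximal correlation is $\lambda^2\rho$. The map $x\mapsto\max\{0,(x-1)/(x+1)\}$ has Lipschitz constant $1/2$ on $[0,\infty)$ and equals $\rho$ at $x=\tau/n+\epsilon$. This gives the stated bound, and $\rho=0$ when $\tau\le(1-\epsilon)n$. ∎

*Remark 3.* Part (i) shows that the threshold in Theorem 3 is exact. By part (ii) and Corollary 1, the least number of iterations needed for an independent draw in this model is $\{1+o(1)\}\tau$ as $\lambda\to1$. Repeating such a cycle gives an algorithm with convergence rate 0. By Corollary 1, its ergodic averages are still asymptotically no more accurate than those of the Haar algorithm.

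## 6. AN EXAMPLE: PROBIT REGRESSION

Consider probit regression with $m$ observations, a flat prior on the coefficients, and a proper posterior. The latent normal variables $z\in R^m$ have posterior density proportional to $\exp\{-\mathrm{RSS}(z)/2\}$ on an orthant, where $\mathrm{RSS}(z)$ is the residual sum of squares from regressing $z$ on the covariates. Following Liu and Wu (1999), let the scale group act on $z$.

Condition (a) holds with $\beta=\mathrm{RSS}(z)^{1/2}$ and $r=z/\beta$. By homogeneity, the volume of $\{\beta\le b\}$ in the orthant is proportional to $b^m$, so $\beta^2\sim\chi_m^2$. With $\ell(\alpha)=|\log\alpha|$,

$$E_f\,e^{\ell(\beta)/2}\le E_f(\beta^{1/2}+\beta^{-1/2})<\infty.$$

Lemma 2(ii) therefore covers every prior that gives $[e^{-R},e^R]$ mass at most $\exp\{o(R^{1/2})\}$, uniformly in $\theta$. Examples are the improper conjugate prior $\alpha^{-1}e^{-b\alpha^2}d\alpha$ with $b>0$, the priors $(1+|\log\alpha|)^d\alpha^{-1}d\alpha$, and their products with bounded positive functions of $(\theta,\alpha)$. For each of these, Scheme A with an absolutely continuous start either is inconsistent or satisfies (3) and (4).

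## 7. DISCUSSION

The observation that the orbit $r$ is a function of $w$ under every prior is due to Liu and Wu (1999), and all our comparisons start from it. For a fixed proper prior it yields an ordering of reversible operators, which is the setting of Hobert and Marchev (2008). For an improper prior we replace that ordering with the identity (7), integrated against the overlap of two successive laws.

The closest result on inhomogeneous chains is that of Maire, Douc, and Olsson (2014). Under a summability condition, they ordered the asymptotic variances of stationary chains that alternate between two reversible kernels. This applies to Scheme A with a proper prior. Theorem 2 concerns a more special comparison, but it allows any number of different kernels and is exact at every run length.

The martingale in the proof of Theorem 2 is the score for a perturbation of the target, a device used by Greenwood, McKeague, and Wefelmeyer (1998) to obtain asymptotic information bounds for Gibbs samplers. The bound (10) is a close relative of the quantum union bound for products of projections (Gao 2015; O'Donnell and Venkateswaran 2021), whose relevance to Gibbs scans was noted by Kwon (2026).

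Some cases remain outside our results. Theorem 1 is stated for bounded functions. On groups of exponential growth, such as the affine group, Lemma 2 with the usual length functions does not cover priors comparable to the Haar measure. The priors in Scheme B may not be adapted to the past of the run.
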